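\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\title{Minimax Option Pricing Meets Black-Scholes\\ Without a Bound on Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\A{\mathcal{A}}
\def\X{\mathcal{X}}
\def\M{\mathcal{M}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\maketitle

\begin{abstract}
An option can be priced by a game in which an investor trades $n$ times and Nature chooses a continuous random price path of bounded conditional variance. Abernethy, Frongillo and Wibisono showed that, for convex Lipschitz payoffs, the value of this game tends to the Black-Scholes price. They assumed that every one-period return is capped by a number $\zeta_n$ that tends to zero, but not too quickly. We show that no cap is needed. For every cap $\zeta\in(0,\infty]$, the value is within $O(n^{-1/2})$ of the Black-Scholes price with variance $\min\{c,n\zeta^2\}$, where $c$ is the variance parameter. The bound is uniform in $\zeta$, an explicit strategy achieves it, and its order is optimal for every call and put with positive strike. We also find the limit for non-convex and path-dependent payoffs. The cap can be dropped because Nature's path is constrained between trades. In the uncapped discrete game, where it is not, the value for every $n$ is the static two-moment bound, which exceeds the Black-Scholes price for every non-affine payoff.
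\end{abstract}

\section{Introduction}

The seller of a European option owes the buyer an amount $g(X(1))$ that depends on the price $X(1)$ of an asset at expiration. Black and Scholes \cite{BS} showed how to cover this debt by trading the asset when its price is a geometric Brownian motion (GBM). DeMarzo, Kremer and Mansour \cite{DKM} asked what it costs to do so when an adversary sets the price.

Abernethy, Frongillo and Wibisono \cite{AFW} connected the two questions. In their game the investor trades at $n$ equally spaced dates, and Nature picks a continuous random path under two restrictions. First, the conditional second moments of its increments may not exceed those of a GBM with variance parameter $c$. Second, each one-period return is at most $\zeta_n$ in absolute value, where
\begin{equation}\label{eq:old}
\zeta_n\to0\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{n\zeta_n^2}{\log n}>16c.
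\end{equation}
Their main theorem says that for convex Lipschitz $g$ the value of the game converges to the Black-Scholes price. It gives neither a rate nor a strategy. The cap is central to the proof, where it supplies both compactness and the Lindeberg condition. Yet it forbids the large moves that motivate robust pricing, and it even forbids GBM.

In this paper we keep the game and remove \eqref{eq:old}. Theorem~\ref{thm:main} determines the value to within $O(n^{-1/2})$ for every cap, including none. It follows that, for non-affine $g$, the conclusion of \cite{AFW} holds if and only if $\liminf n\zeta_n^2\ge c$. The reason no upper restriction is needed is that a continuous path making a large move has to cross all intermediate levels. The variance constraint applies again at each crossing, so large moves are very unlikely.

Three further results accompany the main theorem.
\begin{enumerate}
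\item The rate is exact. If $g$ has a kink, the minimax price exceeds the Black-Scholes price by $\Theta(n^{-1/2})$, both without a cap and under every cap satisfying \eqref{eq:old} (Theorem~\ref{thm:sharp}).
\item Convexity can be dropped as well. For every upper semicontinuous functional of the path with quadratic growth, the value converges to the uncertain-volatility price (Theorem~\ref{thm:path}). We claim no rate in this generality.
\item The cap cannot be dropped from the discrete game that \cite{AFW} use as an upper bound. We compute the value of that game exactly (Theorem~\ref{thm:discrete}). So Theorem~\ref{thm:main} cannot be reached through that relaxation.
\end{enumerate}

\subsection*{Previous Work}

The closest work after \cite{AFW} is by Abernethy, Bartlett, Frongillo and Wibisono \cite{ABFW}. They give Nature a pathwise budget of quadratic variation and show that Black-Scholes hedging is asymptotically optimal in that game. Their result also needs a vanishing cap, and its error term is a power of the cap. Lam and Liu \cite{LL} treat non-convex payoffs when returns lie in shrinking bounded sets. Dolinsky, Nutz and Soner \cite{DNS} treat path-dependent payoffs, assuming bounded increments or another condition that gives tightness. The limit in both papers is of the uncertain-volatility type introduced in \cite{ALP,Lyons}. The weak convergence step in our Theorem~\ref{thm:path} follows the plan of \cite{DNS}.

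Rates for related problems are known from Peng's central limit theorem. For Lipschitz test functions, not necessarily convex, Krylov \cite{Krylov} obtains $n^{-1/6}$, and Song \cite{Song} obtains $n^{-1/2}\log n$ when the variance is bounded below. Both assume centered increments with bounded third moments. Neither property is imposed on our Nature.

The principle that conditional moment bounds improve themselves along continuous paths is the probabilistic John--Nirenberg inequality; see Stroock and Varadhan \cite{SV}, Geiss \cite{Geiss} for a weighted version, and L\^e \cite{Le}. Lemma~\ref{lem:moment} is an instance of it, which we prove directly. The contribution here is its use in the game. The two-moment bound in Theorem~\ref{thm:discrete} goes back to Scarf \cite{Scarf} and Lo \cite{Lo}. To attain it we lower a residual dispersion on a fixed schedule, an idea used by Ely, Frankel and Kamenica \cite{EFK} for belief martingales.

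\section{The Minimax Option Game}

\paragraph{Notation.} We fix $c>0$ and write $t_m=m/n$. The letter $C$ denotes a constant that depends only on $c$ and may change from line to line. The standard normal density and distribution function are $\varphi$ and $\mathcal N$, and $\|\cdot\|$ is the supremum norm on $\mathcal C[0,1]$.

\subsection{Problem setting and definitions}

Except in Theorem~\ref{thm:path}, the payoff $g\colon[0,\infty)\to\R$ is convex and $L$-Lipschitz. It is therefore a mixture of calls,
\begin{equation}\label{eq:mix}
g(x)=g(0)+g'(0+)\,x+\int_{(0,\infty)}(x-K)^+\,\mu(dK),
\end{equation}
where $\mu$ is a nonnegative measure of mass at most $2L$. A \emph{kink} of $g$ is an atom of $\mu$.

Let $B$ be a standard Brownian motion and $G(t)=\exp(\sqrt c\,B(t)-ct/2)$. Put
\[
U(\tau,x)=\E\,g\big(xe^{B(\tau)-\tau/2}\big),\qquad \beta(\tau)=U(\tau,1),\qquad \beta=\beta(c)=\E\,g(G(1)).
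\]
Thus $\beta$ is the Black-Scholes price, and $U_\tau=\frac12x^2U_{xx}$. For the call with strike $K>0$ we write $u$ in place of $U$. With $d=\log(x/K)/\sqrt\tau+\sqrt\tau/2$, we have $u_x=\mathcal N(d)$ and $u_\tau=x\varphi(d)/(2\sqrt\tau)$. Hence
\begin{equation}\label{eq:vega}
0\le u(\tau',x)-u(\tau,x)\le x\big(\sqrt{\tau'}-\sqrt\tau\big)\qquad(0\le\tau\le\tau').
\end{equation}

\begin{definition}[CVC]
Let $\X_C$ be the set of continuous processes $X\colon[0,1]\to[0,\infty)$ with $X(0)=1$ that satisfy the continuous variance constraint
\[
\E[(X(t)-X(s))^2\mid\F_s]\le(e^{c(t-s)}-1)\,X(s)^2\quad\text{a.s., for all }0\le s\le t\le1.
\]
Here $(\F_s)$ is the natural filtration of $X$.
\end{definition}

The returns of $X$ are $T_m=X(t_m)/X(t_{m-1})-1$. Under CVC a price of zero stays at zero, and in that case we set $T_m=0$.

\begin{definition}
For $\zeta\in(0,\infty]$, let $\X^n_{C,\zeta}$ be the set of $X\in\X_C$ with $|T_m|\le\zeta$ a.s.\ for $1\le m\le n$. In particular $\X^n_{C,\infty}=\X_C$.
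\end{definition}

\subsection{The option pricing game}

\paragraph{Continuous game.} A strategy $A=(H_1,\dots,H_n)$ holds $H_m$ shares during the period $[t_{m-1},t_m]$, where $H_m$ is a measurable function of the path up to time $t_{m-1}$. The amount invested, called $\Delta_m$ in \cite{AFW}, is $H_mX(t_{m-1})$. Let $\A_n$ consist of the strategies whose gain in each period is integrable for every process available to Nature. The loss and the value are
\[
L_n(A,X)=\E\Big[g(X(1))-\sum_{m=1}^nH_m\big(X(t_m)-X(t_{m-1})\big)\Big],\qquad
V_n(\zeta)=\inf_{A\in\A_n}\ \sup_{X\in\X^n_{C,\zeta}}L_n(A,X).
\]
Nature's process need not be a martingale, or even a semimartingale. Call $X$ a \emph{grid martingale} if $\E[X(t_m)\mid\F_{t_{m-1}}]=X(t_{m-1})$ for all $m$. Trading against such a process has zero expected gain, so
\begin{equation}\label{eq:weak}
V_n(\zeta)\ge\E\,g(X(1))\quad\text{for every grid martingale }X\in\X^n_{C,\zeta}.
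\end{equation}

\paragraph{Discrete game.} Here Nature chooses only positive random variables $S_0=1,S_1,\dots,S_n$, subject to the discrete variance constraint (DVC)
\[
\E[(S_m-S_{m-1})^2\mid S_0,\dots,S_{m-1}]\le(e^{c/n}-1)\,S_{m-1}^2 .
\]
The loss is as above, with $S_m$ in place of $X(t_m)$. We write $W_n$ for the value of this game with no cap on returns.

\section{The Main Result}

We first state the main theorem and reduce it to two lemmas. The longer computations are in the appendices.

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $c$, such that for every convex $L$-Lipschitz $g$, every $n\ge1$ and every $\zeta\in(0,\infty]$,
\[
\Big|V_n(\zeta)-\beta\big(\min\{c,n\zeta^2\}\big)\Big|\le\frac{CL}{\sqrt n}.
\]
The upper bound is guaranteed by an explicit strategy with $|H_m|\le CL$. In particular, $|V_n(\infty)-\beta|\le CL/\sqrt n$. If $g$ is not affine and $(\zeta_n)$ is any sequence in $(0,\infty]$, then
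\[
V_n(\zeta_n)\to\beta\quad\Longleftrightarrow\quad\liminf_{n\to\infty}n\zeta_n^2\ge c.
\]
\end{theorem}

\begin{proof}
Let $a=\min\{c,n\zeta^2\}$. For $n\ge n_0(c)$, Lemma~\ref{lem:upper} gives a strategy whose loss is at most $\beta(a)+CL/\sqrt n$. Lemma~\ref{lem:lower} and \eqref{eq:weak} give $V_n(\zeta)\ge\beta(a)-CL/\sqrt n$.

For $n<n_0(c)$, the constant path and the strategy $H_m=0$ show that $V_n(\zeta)$ lies between $g(1)$ and $g(1)+L\sqrt{e^c-1}$. So does $\beta(a)$, and it suffices to enlarge $C$.

If $g$ is not affine, then $\mu\ne0$, so $\beta(\cdot)$ is continuous and strictly increasing. Hence $V_n(\zeta_n)\to\beta$ exactly when $\min\{c,n\zeta_n^2\}\to c$.
\end{proof}

The first lemma takes the place of the cap.

\begin{lemma}\label{lem:moment}
Let $X\in\X_C$ and $s<t$, and suppose $\eps:=(e^{c(t-s)}-1)^{1/2}\le1/16$. Then, with $\kappa=3328$,
\[
\E\Big[\max_{s\le r\le t}|X(r)-X(s)|^3\ \Big|\ \F_s\Big]\le\kappa\,\eps^3X(s)^3\quad\text{a.s.}
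\]
\end{lemma}

\begin{proof}
On $\{X(s)=0\}$ both sides vanish. Condition on an arbitrary event of $\F_s$ that has positive probability and on which $X(s)>0$. Put $Y=X/X(s)$ and $R=\max_{[s,t]}|Y-1|$. It suffices to show that $\E R^3\le\kappa\eps^3$ under this conditional law.

We first claim that for a stopping time $\rho$ with values in $[s,t]$ and an event $E\in\F_\rho$,
\begin{equation}\label{eq:stop}
\E[(Y(t)-Y(\rho))^2\mathbf 1_E]\le\eps^2\,\E[Y(\rho)^2\mathbf 1_E].
\end{equation}
Take stopping times $\rho_k\downarrow\rho$ with finitely many values in $[s,t]$, and a continuous function $\chi\ge0$ of compact support. Applying CVC at each value of $\rho_k$ gives \eqref{eq:stop} with $\rho_k$ in place of $\rho$ and $\mathbf 1_E\chi(Y(\rho_k))$ in place of $\mathbf 1_E$. Let $k\to\infty$, using Fatou's lemma on the left and bounded convergence on the right. Then let $\chi\uparrow1$. This proves the claim.

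For $a\ge0$ let $p(a)=\P(R\ge a)$. Let $\rho_a$ be the first time in $[s,t]$ at which $|Y-1|=a$, or $t$ if there is none. By continuity, $\{R\ge a\}=\{|Y(\rho_a)-1|=a\}\in\F_{\rho_a}$. If $a<a'$, then on $\{R\ge a'\}$,
\[
a'-a\le|Y(t)-Y(\rho_a)|+|Y(t)-Y(\rho_{a'})|.
\]
Taking $L^2$ norms on this event and using \eqref{eq:stop} twice,
\[
(a'-a)\sqrt{p(a')}\le\eps(1+a)\sqrt{p(a)}+\eps(1+a')\sqrt{p(a')}.
\]
When $1+a'=(1+4\eps)(1+a)$, this reads $(3-4\eps)\sqrt{p(a')}\le\sqrt{p(a)}$, so $p(a')\le p(a)/4$. The levels $a_j=(1+4\eps)^j-1$ therefore satisfy $p(a_j)\le4^{-j}$. Since $a_{j+1}\le4\eps(j+1)(5/4)^j$ and $(5/4)^3<2$,
\[
\E R^3\le\sum_{j\ge0}4^{-j}a_{j+1}^3\le64\eps^3\sum_{j\ge0}(j+1)^32^{-j}=3328\,\eps^3.\qedhere
\]
\end{proof}

The second lemma provides a potential for hedging a call with strike $K$. Near the strike $|u_{xxx}|$ is of order $1/\tau$, so summing worst-case Taylor errors for $u$ itself would lose a factor $\log n$. We absorb these errors in a correction term. For $\eta>0$ define
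\begin{equation}\label{eq:pot}
w(\tau,x)=\frac{5\tau x}{5\tau+\log^2(x/K)},\qquad
\Phi^\pm(\tau,x)=u(\tau,x)\pm\eta\big(w(\tau,x)+2\tau x\big),
\end{equation}
with value $0$ at $x=0$. Note that $0\le w\le x$.

\begin{lemma}\label{lem:step}
There are constants $D\ge1$ and $\gamma\in(0,1]$, depending only on $c$, with the following property. Let $K,x,v>0$, let $\eta=D\sqrt v$, and let $(\eta/\gamma)^2\le\tau\le c+1-v$. Then $|\Phi^\pm_x(\tau,x)|\le C$. Moreover, for every random variable $T\ge-1$ with $\E|T|^3\le\kappa v^{3/2}$:
\begin{enumerate}
\item[(i)] if $\E T^2\le v$, then $\E\big[\Phi^+(\tau,x(1+T))-xT\,\Phi^+_x(\tau,x)\big]\le\Phi^+(\tau+v,x)$;
\item[(ii)] if $\E T=0$ and $\E T^2=v$, then $\E\,\Phi^-(\tau,x(1+T))\ge\Phi^-(\tau+v,x)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:step}. Given $0<v\le e^{c/n}-1$, we apply the lemma with
\begin{equation}\label{eq:sched}
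\eta=D\sqrt v,\qquad\tau_m=(\eta/\gamma)^2+(n-m)v\quad(0\le m\le n).
\end{equation}
Choose $n_0(c)>64c$ so that for $n\ge n_0(c)$ we have $e^{c/n}-1\le1/256$, and $\tau_0\le c+1$ for all such $v$. For these $n$,
\begin{equation}\label{eq:small}
\sqrt{\tau_n}+|\Phi^\pm(\tau_0,1)-u(\tau_0,1)|\le C/\sqrt n.
\end{equation}

The third lemma gives the investor's strategy.

\begin{lemma}\label{lem:upper}
Let $n\ge n_0(c)$, $a=\min\{c,n\zeta^2\}$ and $v=\min\{e^{c/n}-1,\zeta^2\}$. Writing $\Phi^+_K$ for the potential with strike $K$, let $A$ be the strategy
\[
H_m=g'(0+)+\int\partial_x\Phi^+_K\big(\tau_m,X(t_{m-1})\big)\,\mu(dK),
\]
with $H_m=0$ if $X(t_{m-1})=0$. Then $|H_m|\le CL$, and $L_n(A,X)\le\beta(a)+CL/\sqrt n$ for all $X\in\X^n_{C,\zeta}$.
\end{lemma}

\begin{proof}
The bound on $H_m$ follows from Lemma~\ref{lem:step}. The affine part of \eqref{eq:mix} is replicated exactly. It is therefore enough to treat a call, with constants independent of $K$, and then integrate against $\mu$.

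We have $\E[T_m^2\mid\F_{t_{m-1}}]\le v$. We also have $\E[|T_m|^3\mid\F_{t_{m-1}}]\le\kappa v^{3/2}$: this follows from the cap if $v=\zeta^2$, and from Lemma~\ref{lem:moment} otherwise. Lemma~\ref{lem:step}(i), applied conditionally on $\F_{t_{m-1}}$, gives
\[
\E\big[\Phi^+(\tau_m,X(t_m))-H_m(X(t_m)-X(t_{m-1}))\big]\le\E\,\Phi^+(\tau_{m-1},X(t_{m-1})).
\]
Sum over $m$ and use $\Phi^+(\tau_n,x)\ge(x-K)^+$ to get $L_n(A,X)\le\Phi^+(\tau_0,1)$. Finally $0\le\tau_0-a\le C/n$, so \eqref{eq:vega} and \eqref{eq:small} give $\Phi^+(\tau_0,1)\le u(a,1)+C/\sqrt n$.
\end{proof}

Nature's strategies need some care, since interpolating a sequence that satisfies DVC can violate CVC at times between trades. The fourth lemma shows that a small reduction of the variance is enough to prevent this.

Call a continuous process $Y$ on $[0,1]$ a \emph{pattern} if $Y(0)=0$, $|Y|\le2$, $\E Y(t)=0$ for all $t$, and
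\begin{equation}\label{eq:pattern}
\E\big[(Y(t)-Y(s))^2\ \big|\ Y|_{[0,s]}\big]\le t-s\qquad(s\le t).
\end{equation}
For $n>64c$ put
\begin{equation}\label{eq:b}
b=c\big(1-8\sqrt{c/n}\big),\qquad\sigma=\sqrt{b/n}.
\end{equation}
Starting from $X(0)=1$, we build a process from two kinds of periods.
\begin{itemize}
\item In a \emph{pattern period}, $X(t)=X(t_{m-1})\big(1+\sigma_mY_m(n(t-t_{m-1}))\big)$. Here $\sigma_m\in[-\sigma,\sigma]$ is determined by the past, and $Y_m$ is a pattern independent of the past.
\item In a \emph{diffusive period of rate $a$}, $X(t)=X(t_{m-1})\exp(M(t)-\langle M\rangle(t)/2)$. Here $M$ is, given the past, a continuous martingale on $[t_{m-1},t_m]$ that starts at $0$ and has $d\langle M\rangle\le a\,dt$.
\end{itemize}

\begin{lemma}\label{lem:glue}
Suppose that every diffusive period has rate at most $c$, and that those after the first pattern period have rate at most $b$. Then $X$ is a grid martingale in $\X_C$.
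\end{lemma}

\begin{proof}
Let $\G_s$ record all the randomness used up to time $s$. By the tower property it suffices to argue with this filtration. Let $s\le t$. If $s$ is a grid time or lies in a diffusive period, conditioning period by period gives
\begin{equation}\label{eq:two}
\E[X(t)\mid\G_s]=X(s),\qquad\E[X(t)^2\mid\G_s]\le e^{c(t-s)}X(s)^2.
\end{equation}
For pattern periods this uses $\E Y_m(nh)=0$ and $1+\sigma^2\E Y_m(nh)^2\le e^{bh}$ for $0\le h\le1/n$. If a pattern period has ended by time $s$, then \eqref{eq:two} holds with $b$ in place of $c$. From \eqref{eq:two} we get the grid martingale property, and CVC for these $s$.

Now let $s$ lie inside the pattern period $[t_{m-1},t_m]$. Put $x=X(t_{m-1})$ and $t'=\min\{t,t_m\}$. By \eqref{eq:two} at time $t_m$, the increments over $[s,t']$ and $[t',t]$ are conditionally orthogonal, and
\begin{align*}
\E[(X(t)-X(s))^2\mid\G_s]&\le x^2b(t'-s)+(1+2\sigma)^2x^2\big(e^{b(t-t')}-1\big)\\
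&\le(1+2\sigma)^2x^2\big(e^{b(t-s)}-1\big)
\le\Big(\frac{1+2\sigma}{1-2\sigma}\Big)^2\,\frac bc\,\big(e^{c(t-s)}-1\big)X(s)^2.
\end{align*}
The last step uses $X(s)\ge(1-2\sigma)x$ and convexity of the exponential. Since $\big(\frac{1-2\sigma}{1+2\sigma}\big)^2\ge1-8\sigma\ge b/c$, CVC follows.
\end{proof}

The fifth lemma completes the proof of Theorem~\ref{thm:main}, using an interpolated binomial tree \cite{CRR}.

\begin{lemma}\label{lem:lower}
Let $n\ge n_0(c)$ and $a=\min\{c,n\zeta^2\}$. There is a grid martingale $X\in\X^n_{C,\zeta}$ with $\E\,g(X(1))\ge\beta(a)-CL/\sqrt n$.
\end{lemma}

\begin{proof}
Let $v=\min\{b/n,\zeta^2\}$. In every period use $\sigma_m=\sqrt v$ and the pattern $Y(t)=\pm t$ with a fair random sign. The returns are independent and equal to $\pm\sqrt v$. By Lemma~\ref{lem:glue}, $X$ is a grid martingale in $\X^n_{C,\zeta}$. With the schedule \eqref{eq:sched}, we obtain from \eqref{eq:vega}, Lemma~\ref{lem:step}(ii) and \eqref{eq:small} that
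\[
\E(X(1)-K)^+\ge\E\,\Phi^-(\tau_n,X(1))-\sqrt{\tau_n}\ge\Phi^-(\tau_0,1)-\sqrt{\tau_n}\ge u(nv,1)-C/\sqrt n.
\]
Also $u(a,1)-u(nv,1)\le\sqrt a-\sqrt{nv}\le\sqrt c-\sqrt b\le8c/\sqrt n$. Now integrate against $\mu$.
\end{proof}

We turn to the three complementary results. Put
\[
\zeta_n^*=4\sqrt{c\log n/n}.
\]
The condition $\zeta_n\ge\zeta_n^*$ holds for $\zeta_n=\infty$, and it holds eventually for every sequence satisfying \eqref{eq:old}. The first result shows that the rate in Theorem~\ref{thm:main} is optimal.

\begin{theorem}\label{thm:sharp}
If $g$ has a kink and $\zeta_n\ge\zeta_n^*$ for all large $n$, then
\[
0<\liminf_{n\to\infty}\sqrt n\,\big(V_n(\zeta_n)-\beta\big)\le\limsup_{n\to\infty}\sqrt n\,\big(V_n(\zeta_n)-\beta\big)<\infty.
\]
\end{theorem}

Nature earns this premium by using skewed returns shortly before expiration. The proof is in Appendix~\ref{app:sharp}.

For the second result, let $\M_c$ be the set of nonnegative continuous martingales $X$ on $[0,1]$ with $X(0)=1$ and $d\langle X\rangle\le cX^2\,dt$. Equivalently, $X=\exp(M-\langle M\rangle/2)$ for a continuous martingale $M$ with $M(0)=0$ and $d\langle M\rangle\le c\,dt$; take $M=\int\mathbf 1_{\{X>0\}}\,dX/X$. Let $V_n^\Psi(\zeta)$ be the value of the continuous game with payoff $\Psi(X)$ in place of $g(X(1))$.

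\begin{theorem}\label{thm:path}
Let $\Psi\colon\mathcal C[0,1]\to\R$ be upper semicontinuous, with $|\Psi(\omega)|/(1+\|\omega\|^2)$ bounded. If $\zeta_n\ge\zeta_n^*$ for all large $n$, then
\[
\lim_{n\to\infty}V_n^\Psi(\zeta_n)=\sup_{X\in\M_c}\E\,\Psi(X).
\]
Moreover, let $g$ be convex, Lipschitz and not affine, and let $X_n\in\X_C$ be a grid martingale for the $n$-period grid. If $\E\,g(X_n(1))\to\beta$, then $X_n$ converges in law to $G$.
\end{theorem}

The proof, in Appendix~\ref{app:path}, rests on the fact that $\X_C$ is already compact without a cap.

The last result shows what happens when Nature is constrained only at the trading dates.

\begin{theorem}\label{thm:discrete}
For every $n\ge1$,
\[
W_n=\bar\beta:=\sup\big\{\E\,g(Z):\ Z>0\text{ takes finitely many values},\ \E Z=1,\ \E Z^2\le e^c\big\}.
\]
If $g$ is not affine, then $\bar\beta>\beta$.
\end{theorem}

The proof is in Appendix~\ref{app:discrete}. For example, let $g(x)=(x-1)^+$ and $c<\log2$. Then $\E\,g(Z)=\frac12\E|Z-1|\le\frac12\sqrt{e^c-1}$, with equality for $Z=1\pm\sqrt{e^c-1}$. Since $\beta=2\mathcal N(\sqrt c/2)-1$, the ratio $\bar\beta/\beta$ tends to $\sqrt{\pi/2}$ as $c\to0$. For small $c$ the discrete game thus charges about $25\%$ more than Black-Scholes, however large $n$ is.

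\appendix

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

We require from the start that $D\ge1$ and $\gamma\le(c+1)^{-1/2}$. The constants $C$ and $C_1$ below do not depend on the further choice of $D$ and $\gamma$. Put
\[
\ell=\log(x/K),\qquad r=\sqrt{5\tau+\ell^2},\qquad q=\min\{r,1\},\qquad P^\pm=u\pm\eta w.
\]
The hypotheses give $\sqrt v\le\eta\le\gamma\sqrt\tau\le\min\{\sqrt\tau,1\}\le q$.

\paragraph{Bounds on derivatives.} Differentiation gives
\[
xu_{xx}=\frac{\varphi(d)}{\sqrt\tau},\qquad
x^2u_{xxx}=-\frac{(d+\sqrt\tau)\varphi(d)}{\tau},\qquad
u_{\tau\tau}=\frac{x\,(d^2-d\sqrt\tau-1)\varphi(d)}{4\tau^{3/2}}.
\]
Since $\tau\le c+1$, we have $r/\sqrt\tau\le C(1+|d|)$. By the decay of $\varphi$, these three quantities are at most $C/r$, $C/r^2$ and $Cx/r^3$ in absolute value.

Write $w=xf$ with $f=5\tau/r^2$, and let primes denote derivatives in $\ell$. Then
\[
w_x=f+f',\qquad xw_{xx}=f'+f'',\qquad x^2w_{xxx}=f'''-f',\qquad w_{\tau\tau}=-50x\ell^2/r^6.
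\]
As a function of $(\sqrt\tau,\ell)$, $f$ is homogeneous of degree zero and smooth away from the origin. Hence $|f^{(j)}|\le Cr^{-j}$ for $j\le3$. Using $\eta\le q$, both $P=P^+$ and $P=P^-$ satisfy
\begin{equation}\label{eq:der}
|P_x|\le C,\qquad x|P_{xx}|\le C/q,\qquad x^2|P_{xxx}|\le C/q^2,\qquad|P_{\tau\tau}|\le Cx/r^3
\end{equation}
for all $x>0$ and all time arguments in $[\tau,\tau+v]$. In particular $|\Phi^\pm_x|\le C$.

\paragraph{Taylor expansion.} We claim that for every $z\ge-1$,
\begin{equation}\label{eq:taylor}
\big|P(\tau,x(1+z))-P-xzP_x-\tfrac12x^2z^2P_{xx}\big|\le Cx|z|^3/q^2,
\end{equation}
where omitted arguments are $(\tau,x)$. If $|z|\le q/4$, then between $x$ and $x(1+z)$ the variable $\ell$ changes by at most $2|z|\le q/2$. Since $q$ is $1$-Lipschitz in $\ell$, it stays at least half its initial value, and the price stays at least $3x/4$. The third bound in \eqref{eq:der} then gives \eqref{eq:taylor}. If $|z|>q/4$, the first two bounds show that the left side is at most $Cx(|z|+z^2/q)\le Cx|z|^3/q^2$.

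Since $r$ increases with $\tau$ and $\sqrt v\le r$, we also have
\[
|P(\tau+v,x)-P-vP_\tau|\le Cxv^2/r^3\le Cxv^{3/2}/r^2.
\]
Combine this with \eqref{eq:taylor}, the bound on $\E|T|^3$, and $q^{-2}\le1+r^{-2}$. We get
\begin{equation}\label{eq:onestep}
\E[P(\tau,x(1+T))-xTP_x]-P(\tau+v,x)
=\tfrac12x^2P_{xx}\,(\E T^2-v)-v\big(P_\tau-\tfrac12x^2P_{xx}\big)+\mathcal E,
\end{equation}
where $|\mathcal E|\le C_1xv^{3/2}(1+r^{-2})$. Fix $D=\max\{1,2C_1\}$, so that
\begin{equation}\label{eq:err}
|\mathcal E|\le\tfrac12\eta vx\,(1+r^{-2}).
\end{equation}

\paragraph{The gain from the correction.} We have
\[
f_\tau=\frac{5\ell^2}{r^4},\qquad f'=-\frac{10\tau\ell}{r^4},\qquad f''=\frac{10\tau(3\ell^2-5\tau)}{r^6}.
\]
Therefore $f_\tau-\frac12f''=(r^4+4\ell^4)/r^6\ge r^{-2}$ and $|f'|\le2/r$. It follows that
\begin{equation}\label{eq:gain}
w_\tau-\tfrac12x^2w_{xx}\ge x\,(r^{-2}-r^{-1})\ge\tfrac12x\,(r^{-2}-1).
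\end{equation}
Recall also that $u_\tau-\frac12x^2u_{xx}=0$.

\paragraph{Approximate convexity.} We claim that for $\gamma$ small enough,
\begin{equation}\label{eq:convex}
xP^+_{xx}=\varphi(d)/\sqrt\tau+\eta(f'+f'')\ge-2\eta.
\end{equation}
Suppose first that $\ell^2\ge5\tau$. Then $3\ell^2-5\tau\ge r^2$, so $f'+f''\ge10\tau(1-\ell)/r^4$. This is nonnegative if $\ell\le1$, and at least $-2/r\ge-2$ if $\ell>1$. Suppose next that $\ell^2<5\tau$. Then $\varphi(d)\ge1/C$, while $\eta|f'+f''|\le C\eta/\tau\le C\gamma/\sqrt\tau$. We fix $\gamma$ so small that $xP^+_{xx}\ge0$ in this case.

\paragraph{Conclusion.} In case (i), by \eqref{eq:err}, \eqref{eq:gain} and \eqref{eq:convex}, the right side of \eqref{eq:onestep} for $P^+$ is at most
\[
\eta vx\big[1-\tfrac12(r^{-2}-1)+\tfrac12(1+r^{-2})\big]=2\eta vx.
\]
Passing from $P^+$ to $\Phi^+=P^++2\eta\tau x$ lowers the left side of \eqref{eq:onestep} by exactly $2\eta vx$. This proves (i).

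In case (ii), the first term on the right of \eqref{eq:onestep} vanishes. For $P^-$ the remaining terms add up to at least
\[
\eta vx\big[\tfrac12(r^{-2}-1)-\tfrac12(1+r^{-2})\big]=-\eta vx.
\]
Passing from $P^-$ to $\Phi^-$ raises the left side by $2\eta vx$. Since $\E T=0$, this proves (ii). \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

The upper bound is part of Theorem~\ref{thm:main}. For the lower bound we first show how to enforce the cap. In \cite{AFW} a path that violates the cap is replaced as a whole by a constant path. That operation depends on the future and need not preserve the martingale property, so we stop the path instead.

\begin{lemma}\label{lem:freeze}
For all large $n$ and every $X$ as in Lemma~\ref{lem:glue}, there is a grid martingale $X'\in\X^n_{C,\zeta_n^*}$ with $\P(X'\ne X)\le2n^{-7/2}$.
\end{lemma}

\begin{proof}
Let $X'$ be $X$ stopped at the first time $t$, in any period $[t_{m-1},t_m]$, at which $|X(t)/X(t_{m-1})-1|=\zeta_n^*$. Since $2\sigma<\zeta_n^*$, this can happen only in a diffusive period. Lemma~\ref{lem:glue} therefore applies to $X'$, with all later periods diffusive of rate $0$. Clearly $X'$ obeys the cap.

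In a diffusive period $\langle M\rangle\le c/n$. For large $n$, stopping in that period forces $\max|M|\ge y:=\frac34\zeta_n^*$. By the exponential martingale inequality, this has probability at most $2\exp(-ny^2/(2c))=2n^{-9/2}$. Sum over the periods.
\end{proof}

\paragraph{A skewed pattern with full variance.} Let $\alpha=1/\sqrt6$ and $p=\sqrt6-2$, so that $(1-p)\alpha=p/2$. Let $\xi$ take the values $\pm1/\sqrt2$ and have mean $\alpha$. With probability $p$, independently of $\xi$, let $Y(t)=t$. Otherwise let $Y$ be linear on $[0,\frac12]$ and on $[\frac12,1]$, with $Y(0)=0$, $Y(\frac12)=-\alpha$ and $Y(1)=-\alpha-\xi$. Then $|Y|\le2$ and $\E Y(t)=pt-2(1-p)\alpha t=0$. Also
\[
\E Y(1)^2=p+(1-p)\big(3\alpha^2+\tfrac12\big)=1,\qquad
\E Y(1)^3=p-(1-p)(4\alpha^3+2\alpha)=-p/3.
\]

We check \eqref{eq:pattern} for $s>0$, when the branch is known. The case $s=0$ follows by taking expectations and letting $s\downarrow0$. On the first branch, $(t-s)^2\le t-s$. On the second branch the slopes are at most $\sqrt2$ in absolute value. If $s$ and $t$ lie in the same half, the squared increment is thus at most $2(t-s)^2\le t-s$. If $s<\frac12<t$, put $i=1-2s$ and $j=2t-1$, both in $[0,1]$. The variable $\xi$ has not been revealed at time $s$, and
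\[
\E(\alpha i+\xi j)^2=\frac{i^2}6+\frac{ij}3+\frac{j^2}2\le\frac{i+j}2=t-s.
\]
So $Y$ is a pattern.

\paragraph{Nature's strategy.} Fix $\delta\in(0,\frac14)$, let $k=\lfloor\delta n\rfloor$, and take $b$ and $\sigma$ from \eqref{eq:b}. Nature plays in three phases. She follows $G$ for $n-2k$ periods. She then picks a sign $\theta\in\{-1,1\}$, depending on the current price, and plays $k$ periods of the pattern $Y$ with $\sigma_m=\theta\sigma$. She ends with $k$ periods of GBM with variance parameter $b$. Lemma~\ref{lem:glue} applies to this process $X$.

Let $Q=x^3U_{xxx}$. The operators $x^3\partial_x^3$ and $x^2\partial_x^2$ are polynomials in $x\partial_x$, so they commute, and $Q_\tau=\frac12x^2Q_{xx}$. For $\tau\in[c\delta/2,c]$ and fixed $i,j$ with $i+j\ge1$, \eqref{eq:mix} and the formulas for $u_x$ and $u_\tau$ give $x^j\partial_x^j\partial_\tau^iU=O(x)$. Here and below the implied constants may depend on $c$, $L$ and $\delta$. Put $T=\theta\sigma Y(1)$ and $\lambda=\E T^3/6=-\theta p\sigma^3/18$. Taylor's formula gives
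\begin{align*}
\E\,U(\tau,x(1+T))&=U(\tau+\sigma^2,x)+\lambda Q(\tau+\sigma^2,x)+O(x\sigma^4),\\
\E\,Q(\tau,x(1+T))&=Q(\tau+\sigma^2,x)+O(x\sigma^3).
\end{align*}

At the start of the third phase the conditional expected payoff at price $x$ is $U(k\sigma^2,x)$, and $k\sigma^2\ge c\delta/2$ for large $n$. By induction on $j\le k$, the conditional expected payoff when $j$ pattern periods remain is
\[
U((k+j)\sigma^2,x)+j\lambda\,Q((k+j)\sigma^2,x)+O(jx\sigma^4).
\]
Indeed, each step adds an error $O(x\sigma^4)$, because $j\lambda\sigma^3=O(\sigma^4)$. Earlier errors do not grow, because $\E[1+T]=1$.

Nature chooses $\theta$ so that the second term is nonnegative at $j=k$. Averaging over the first phase,
\[
\E\,g(X(1))=\beta\Big(c-\frac{2k}n(c-b)\Big)+\frac{kp\sigma^3}{18}\,\E\big|Q\big(2k\sigma^2,G(1-2k/n)\big)\big|+O(1/n).
\]
By \eqref{eq:vega} and \eqref{eq:b}, the first term is at least $\beta-32Lc\delta/\sqrt n$. By the Cauchy--Schwarz inequality, replacing $X$ with the process $X'$ of Lemma~\ref{lem:freeze} changes the expected payoff by $O(n^{-7/4})$. Now \eqref{eq:weak} and Fatou's lemma give
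\begin{equation}\label{eq:premium}
\liminf_{n\to\infty}\sqrt n\,(V_n(\zeta_n)-\beta)\ge\delta\Big(\frac{pc^{3/2}}{18}J(\delta)-32Lc\Big),\qquad
J(\delta):=\E|Q(2c\delta,G(1-2\delta))|.
\end{equation}

\paragraph{Choice of $\delta$.} Let $K_0$ be a kink and $I=[K_0,K_0+1]$. Then
\[
U_{xx}(\tau,K_0)\ge\frac{\mu(\{K_0\})\,\varphi(\sqrt\tau/2)}{K_0\sqrt\tau}\to\infty\quad\text{as }\tau\to0,
\]
whereas $\min_IU_{xx}\le\int_IU_{xx}\,dx\le2L$. Hence $\int_I|U_{xxx}(\tau,x)|\,dx\to\infty$. The density of $G(1-2\delta)$ is bounded away from zero on $I$, uniformly in $\delta\in(0,\frac14)$. So $J(\delta)\to\infty$ as $\delta\to0$, and the right side of \eqref{eq:premium} is positive for small $\delta$. \qed

\section{Proof of Theorem~\ref{thm:path}}\label{app:path}

We identify processes with their laws on $\mathcal C[0,1]$ and use the weak topology.

\paragraph{Compactness.} Split $[0,1]$ into a fixed number of intervals short enough for Lemma~\ref{lem:moment}. Applying the lemma on each in turn gives the first of the following bounds, and another application gives the second:
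\begin{equation}\label{eq:tight}
\E\|X\|^3\le C,\qquad\E|X(t)-X(s)|^3\le C|t-s|^{3/2}\qquad(X\in\X_C).
\end{equation}
By Kolmogorov's criterion $\X_C$ is tight, and $\|X\|^2$ is uniformly integrable over it. For square-integrable processes, CVC is equivalent to the inequalities
\[
\E\Big[h(X|_{[0,s]})\Big((X(t)-X(s))^2-(e^{c(t-s)}-1)X(s)^2\Big)\Big]\le0
\]
for all $s<t$ and all bounded continuous $h\ge0$. These are linear in the law, and by uniform integrability they pass to weak limits. Thus $\X_C$ is convex and compact. Uniform integrability also shows that $\E\,\Psi(X)$ is upper semicontinuous on $\X_C$.

\paragraph{Upper bound.} Sion's theorem \cite{Sion} gives $\inf_\Omega\sup_\Lambda=\sup_\Lambda\inf_\Omega$ for a real function on $\Omega\times\Lambda$ under the following conditions: $\Omega$ and $\Lambda$ are convex subsets of topological vector spaces, $\Lambda$ is compact, and the function is convex and lower semicontinuous on $\Omega$ and concave and upper semicontinuous on $\Lambda$.

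Apply it to the loss, with $\Lambda=\X_C$ and with $\Omega$ the space of bounded continuous strategies under the supremum norm. The infimum over $\Omega$ equals $\E\,\Psi(X)$ if $X$ is a grid martingale, and $-\infty$ otherwise. Hence there are grid martingales $X_n\in\X_C$ with $V_n^\Psi(\zeta_n)\le\E\,\Psi(X_n)+1/n$.

By compactness and upper semicontinuity, it remains to show that every subsequential limit $X$ of grid martingales $X_n\in\X_C$ lies in $\M_c$. For $s<t$ put $s'=\lceil ns\rceil/n$ and $t'=\lceil nt\rceil/n$. For bounded continuous $h$,
\[
\E\big[h(X_n|_{[0,s]})\,(X_n(t')-X_n(s'))\big]=0.
\]
By \eqref{eq:tight}, replacing $(s',t')$ with $(s,t)$ changes the left side by $O(n^{-1/2})$. Passing to the limit shows that $X$ is a martingale. For a martingale, CVC says that $e^{-ct}X(t)^2$ is a supermartingale. By It\^o's formula its finite variation part is $\int e^{-ct}(d\langle X\rangle-cX^2dt)$, which must therefore be nonincreasing. So $X\in\M_c$.

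\paragraph{Lower bound.} Any $X\in\M_c$ consists of diffusive periods of rate $c$. Let $X'$ be given by Lemma~\ref{lem:freeze}. Then $V_n^\Psi(\zeta_n)\ge\E\,\Psi(X')$, as in \eqref{eq:weak}. Since $\P(X'\ne X)\to0$, H\"older's inequality and \eqref{eq:tight} give $\E\,\Psi(X')\to\E\,\Psi(X)$.

\paragraph{Convergence to GBM.} Let $X$ be a subsequential limit of the sequence in the last assertion. As shown above, $X\in\M_c$, and by uniform integrability $\E\,g(X(1))=\beta$. Apply It\^o's formula to $U(c(1-t),X(t))$ and let $t\uparrow1$. Since $U_x$ is bounded, we get
\[
0=\beta-\E\,g(X(1))=\tfrac12\,\E\int_0^1U_{xx}(c(1-t),X(t))\,\big(cX(t)^2dt-d\langle X\rangle(t)\big).
\]
As $g$ is not affine, $U_{xx}>0$, and so $d\langle X\rangle=cX^2dt$. By L\'evy's characterization $X$ has the law of $G$. Compactness of $\X_C$ gives convergence of the whole sequence. \qed

\section{Proof of Theorem~\ref{thm:discrete}}\label{app:discrete}

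Put $\lambda=e^{c/n}$.

\paragraph{Upper bound.} For $y>0$ and $z\ge y^2$, let $\psi(y,z)$ be the supremum of $\E\,g(Z)$ over finitely valued $Z>0$ with $\E Z=y$ and $\E Z^2\le z$. This function is finite, nondecreasing in $z$, and concave, since laws can be mixed. At the interior point $(1,e^c)$ it has a supergradient $(p,q)$, and $q\ge0$. Therefore
\begin{equation}\label{eq:quad}
g(x)\le\psi(x,x^2)\le\bar\beta+p(x-1)+q(x^2-e^c)\qquad(x>0).
\end{equation}
DVC implies that every $S_m$ is square integrable and that
\[
\E\big[S_m^2-2S_{m-1}(S_m-S_{m-1})\big]\le\lambda\,\E S_{m-1}^2.
\]
Multiply by $\lambda^{n-m}$ and sum over $m$ to get
\[
\E\Big[S_n^2-\sum_{m=1}^n2\lambda^{n-m}S_{m-1}(S_m-S_{m-1})\Big]\le e^c.
\]
By \eqref{eq:quad}, the strategy $H_m=p+2q\lambda^{n-m}S_{m-1}$ has loss at most $\bar\beta$.

\paragraph{Lower bound.} For a finitely supported law $\nu$ on $(0,\infty)$, let $m_1(\nu)$ and $m_2(\nu)$ be its first two moments, and let $\varrho(\nu)=m_2(\nu)/m_1(\nu)^2$. Then $\varrho\ge1$, with equality only for point masses. We claim that if $j\ge1$ and $\varrho(\nu)\le\lambda^j$, then $\nu$ is a finite mixture $\sum_i\alpha_i\nu_i$ with
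\begin{equation}\label{eq:split}
\varrho(\nu_i)\le\lambda^{j-1}\ \text{ for all }i,\qquad\sum_i\alpha_im_1(\nu_i)^2\le\lambda\,m_1(\nu)^2.
\end{equation}

If $\varrho(\nu)\le\lambda^{j-1}$, take the trivial mixture. Otherwise write $\nu=\sum_i\pi_i\delta_{z_i}$ with $\pi_i>0$. By the intermediate value theorem there are $\theta_i\in(0,1]$ such that $\nu_i=(1-\theta_i)\nu+\theta_i\delta_{z_i}$ has $\varrho(\nu_i)=\lambda^{j-1}$. Take weights $\alpha_i$ proportional to $\pi_i/\theta_i$. Then $\sum_i\alpha_i(\nu_i-\nu)$ is a multiple of $\sum_i\pi_i(\delta_{z_i}-\nu)=0$. Moreover $\sum_i\alpha_im_1(\nu_i)^2=\lambda^{1-j}m_2(\nu)\le\lambda\,m_1(\nu)^2$. This proves the claim.

Start from the law of any $Z$ allowed in the definition of $\bar\beta$; it has $\varrho\le\lambda^n$. In round $m$, split the current law as in \eqref{eq:split} with $j=n-m+1$, move to $\nu_i$ with probability $\alpha_i$, and let $S_m$ be the mean of the new law. Then $S$ is a positive martingale, and it satisfies DVC by \eqref{eq:split}. Both properties pass to its natural filtration. After $n$ rounds the current law is a point mass, so $S_n$ has the law of $Z$. Hence $W_n\ge\E\,g(Z)$, and $W_n\ge\bar\beta$.

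\paragraph{Strict inequality.} Evaluate \eqref{eq:quad} at $x=G(1)$ and take expectations. Since $\E\,G(1)=1$ and $\E\,G(1)^2=e^c$, this gives $\beta\le\bar\beta$. The density of $G(1)$ is positive on $(0,\infty)$, so equality would force $g$ to coincide there with a polynomial of degree at most two. A Lipschitz function of this form is affine. \qed

\end{document}
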